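# Can Calibration and Test Time Split the Bill? A Product Law for Black-Box Marginal Certificates of Abstaining Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy certificates approve an input with one noisy forward pass and bound the marginal rate of false approvals under attack. Their cost moves to calibration, which takes roughly $e^{r^2/2\sigma^2}$ passes at $\ell_2$ radius $r$ and Gaussian noise level $\sigma$. We determine how far this cost can be lowered by spending $k$ passes on each test input. We consider classifiers that may abstain, whose error rate under noise meets the condition of the existing single-pass proxy, and which are right with at least a fixed probability at most inputs. With $N\ge k$ calibration passes and $N$ large, all such classifiers can be certified at essentially their single-pass accuracy up to radius $\sigma(\sqrt{2\log(Nk)}-O(1))$, in every dimension. In sufficiently high dimension, no black-box method improves this radius by more than $O(\sigma)$. Methods that only add fresh Gaussian noise to their inputs stop at $\sigma(\sqrt{2\log(N+k)}+O(1))$. Adaptive calibration therefore makes the two budgets multiply. The results are asymptotic and count only forward passes.

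## 1 Introduction

A robustness certificate is only useful if one can afford to run it. Randomized smoothing (Cohen et al., 2019) works for any model, but it evaluates the model thousands of times per input. Zargarbashi, Akhondzadeh and Bojchevski (2026) avoid this with ProxC, which asks only that false approvals be rare on average over the clean data. One noisy pass then suffices to approve a test input.

The cost reappears during calibration. Measure the radius $r$ in units of $\sigma$. A region of wrong answers that noise around the clean point reaches with probability about $e^{-r^2/2}$ can be reached half of the time after an attack. Calibration must rule out such regions, so the single-pass variant ProxC-A needs $e^{r^2/2+O(r)}$ calibration passes. It is natural to ask whether extra passes at test time can lower this number, and by how much.

We answer this with the Veto Certificate (VetoC) and a matching lower bound (Table 1). At test time, VetoC proposes a label with one pass and lets the other $k-1$ passes veto it. A successful attack must then move the noise into the region of wrong answers and also almost completely out of the region of right answers. We show that the second requirement shrinks the space of attacks by a factor of about $k$, whatever the shape of these regions. Calibration can learn which attacks remain and search only those.

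**Table 1.** Radius, in units of $\sigma$ and up to an additive constant, with $N$ calibration passes and $k$ passes per test input. The classifiers are those of Proposition 1.

| Method | Radius | Source |
|---|---|---|
| ProxC-A ($k=1$) | $\sqrt{2\log N}$ | Zargarbashi et al. (2026) |
| Any proxy that only adds fresh noise | at most $\sqrt{2\log(N+k)}$ | Proposition 3 |
| VetoC | at least $\sqrt{2\log((N+k)k)}$ | Proposition 1 |
| Any black-box proxy, dimension $\Omega(r^4)$ | at most $\sqrt{2\log((N+k)k)}$ | Proposition 2 |

At $k=1$, the exponent in the calibration cost of ProxC-A is thus optimal. At $N=k$, both budgets fall to $e^{r^2/4+O(r)}$, roughly the square root of what fresh noise alone requires. Earlier work is discussed in Appendix B.

## 2 Background

**Problem setup.** Let $f:\mathbb R^d\to\mathcal Y\cup\{\bot\}$ be a measurable classifier, where $\bot$ means abstention. A typical example returns the top label of a network when its confidence exceeds a fixed threshold. Clean inputs come with reference labels, as i.i.d. pairs $(x,y)\sim\mathcal D$. As in ProxC-A, $y$ may be the network's own top label at $x$, in which case no annotation is needed.

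We set $\sigma=1$ and $M=e^{r^2/2}$. For a pair $(x,y)$, the regions of right and wrong answers are
$$A=\{z:f(x+z)=y\},\qquad B=\{z:f(x+z)\notin\{y,\bot\}\}.$$
With $\epsilon\sim\mathcal N(0,I)$ and $(x,y)\sim\mathcal D$, put $\mathrm{acc}=\Pr[\epsilon\in A]$ and $\mathrm{err}=\Pr[\epsilon\in B]$.

**Proxy certificate.** An *$(N,k)$-proxy*, where $N\ge0$ and $k\ge1$, has two randomized phases.

- Calibration receives $n$ clean pairs, for a finite $n$ fixed by the proxy. It queries $f$ at most $N$ times and stores an arbitrary state.
- The test phase receives the state and an input. It queries $f$ at most $k$ times and returns a label or $\bot$.

Queries may be adaptive and may lie anywhere in $\mathbb R^d$.

**Objective.** A proxy is *valid* at radius $r$ and level $\alpha$ if, for every $f$, every $\mathcal D$ and every attack $u$ with $\|u\|\le r$,
$$\Pr\big[\text{the output on }x+u\text{ is neither }y\text{ nor }\bot\big]\le\alpha .$$
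The attack may depend on $f$, on $(x,y)$ and on the state, but not on the test-time randomness. This is the guarantee of ProxC-A. The *certified accuracy* is the probability of returning $y$ on the clean input $x$. Both probabilities include the randomness of calibration.

### 2.1 Randomized Smoothing

In any dimension, let $P_u=\mathcal N(u,I)$ and
$$L_u(z)=\frac{dP_u}{dP_0}(z)=e^{\langle u,z\rangle-\|u\|^2/2}.$$
The bound of Cohen et al. (2019) states that, for every measurable $E$ and $\|u\|\le r$,
$$P_u(E)\le\Phi\big(\Phi^{-1}(P_0(E))+r\big).\tag{1}$$
ProxC-A accordingly calibrates $\mathrm{err}$ to the level
$$c^\downarrow(\alpha)=\Phi(\Phi^{-1}(\alpha)-r)=e^{-r^2/2+O(r)}.$$
It approves nothing unless it has at least $1/c^\downarrow(\alpha)-1$ calibration points.

### 2.2 Gaussian Inequalities

We use three known facts about a standard Gaussian vector $Z$.

- **Concentration.** If $F$ is $\ell$-Lipschitz, then each of the events $F(Z)>\mathbb EF(Z)+\ell s$ and $F(Z)<\mathbb EF(Z)-\ell s$ has probability at most $e^{-s^2/2}$.
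- **Maximal correlation** (Gebelein, 1941). If $Z,Z'$ are jointly Gaussian and standard, with cross-covariance $\kappa I$, then $|\operatorname{Cov}(\mathbf 1_E(Z),\mathbf 1_{\tilde E}(Z'))|\le|\kappa|$ for all measurable $E,\tilde E$.
- **Convexity** (Chen, 2023, Theorem 1). If $F$ is convex and Lipschitz, then $\Psi(t)=t^{-1}\log\mathbb Ee^{tF(Z)}$, with $\Psi(0)=\mathbb EF(Z)$, is convex in $t$.

## 3 VetoC: Veto Certificate

Define
$$r^\star(N,k)=\sqrt{2\log\big((N+k)k\big)} .$$
The sum $N+k$ appears because test-time queries can also be spent on stored calibration points.

**Proposition 1.** *Fix $p,\alpha_0,\alpha\in(0,1)$ and $\beta\ge0$ with $\alpha_0+\beta<\alpha$. There is a constant $C$, depending only on these numbers, such that whenever $C\le r\le r^\star(N,k)-C$, some $(N,k)$-proxy is valid at radius $r$ and level $\alpha$ in every dimension and has the following property. If*

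- **(A1)** $\mathrm{err}\le c^\downarrow(\alpha_0)$, *and*
- **(A2)** $P_0(A)\ge p$ *for all but a $\beta$ fraction of the clean pairs,*

*then its certified accuracy is at least $\mathrm{acc}-o(1)$.*

Throughout, $o(1)$ refers to $r\to\infty$ and is uniform in the dimension, the model, the data and the budgets. Validity needs neither assumption. (A1) is the condition that ProxC-A tests, at a slightly smaller level. (A2) says that the model does not abstain almost always, and $p$ may be any positive constant.

Until the last step of the proof, we assume that $k\le\sqrt M$ and that $r$ is large. We set
$$\delta=\frac{\alpha-\alpha_0-\beta}{7},\qquad C_1=1+2\log\frac1\delta+\sqrt{2\log\frac4p},$$
$$K=\Big\lceil e^{(C_1+1)r}\frac Mk\Big\rceil,\qquad \Lambda=e^{-C_1r}\frac{K^2}{M}.$$
For large $r$, these choices give
$$K\le e^{r^2}\qquad\text{and}\qquad \frac{K}{k\Lambda}\le e^{-r}.\tag{2}$$

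### 3.1 The Veto Rule

Evaluate $f$ on $k$ independent noisy copies of the received input. Return the first answer if it is a label and no other answer is a different label. Otherwise return $\bot$.

A false approval at $x+u$ requires the first copy to fall in $x+B$ and no copy to fall in $x+A$. Under any attack, its probability is therefore at most
$$R(x,y)=\sup_{\|u\|\le r}\min\big\{P_u(B),\,(1-P_u(A))^k\big\}.\tag{3}$$
Calibration only has to examine attacks with $P_u(A)=O(1/k)$.

### 3.2 Few Attacks Escape the Veto

Two attacks need separate examination only if their noise distributions can be told apart. For a list $v_1,\dots,v_K$, the quantity $K^{-1}\int\max_iL_{v_i}\,dP_0$ is the best probability of identifying a uniformly random $i$ from one sample of $P_{v_i}$. The next lemma shows that distinguishable attacks cannot all avoid the same large set.

**Lemma 1.** *Let $r\ge1$ and $K\le e^{r^2}$. If $\|v_1\|,\dots,\|v_K\|\le r$ and $\int\max_iL_{v_i}\,dP_0\ge\delta K$, then*
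$$P_0\big(\max_iL_{v_i}\ge\Lambda\big)\ge1-p/4 .$$

*Proof.* The function $F=\max_i\log L_{v_i}$ is convex and $r$-Lipschitz. Let $\Psi$ be as in Section 2.2. By hypothesis, $\Psi(1)\ge\log K-\log(1/\delta)$. Since $\int L_v^t\,dP_0=e^{t(t-1)\|v\|^2/2}$, bounding the maximum by the sum gives
$$\Psi(1+1/r)\le\frac{r}{r+1}\log K+\frac r2 .$$
Convexity of $\Psi$ at the points $0$, $1$ and $1+1/r$ yields
$$\begin{aligned}
\mathbb EF=\Psi(0)&\ge(r+1)\Psi(1)-r\,\Psi(1+1/r)\\
&\ge\Big(2-\frac1{r+1}\Big)\log K-\frac{r^2}2-(r+1)\log\frac1\delta\\
&\ge\log\frac{K^2}{M}-r\Big(1+2\log\frac1\delta\Big).
\end{aligned}$$
By concentration, $F\ge\mathbb EF-r\sqrt{2\log(4/p)}\ge\log\Lambda$ with probability at least $1-p/4$. ∎

This is the source of the product law. If $P_0(A)\ge p$, some $v_i$ satisfies $L_{v_i}\ge\Lambda$ on a part of $A$ of mass $\Omega(1/K)$. Then $P_{v_i}(A)=\Omega(\Lambda/K)$, which by (2) is far more than $1/k$. So among any $K\approx M/k$ distinguishable attacks, at least one is vetoed.

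### 3.3 Removing the Dimension

To find the remaining attacks at a cost independent of $d$, we restrict the model to a random subspace, using the substitution of Ghazi, Kamath and Raghavendra (2018). Let $D=\lceil r^{10}\rceil$, and let $G$ be a $d\times D$ matrix of independent standard Gaussians. For measurable $E\subseteq\mathbb R^d$, put
$$E'=\{\theta\in\mathbb R^D\setminus\{0\}:G\theta/\|\theta\|\in E\}.$$
One query decides whether $\theta$ lies in $A'$, in $B'$ or in neither. For $u=\|u\|e$ with $e$ a unit vector, put $u'=\|u\|\,G^\top e/\|G^\top e\|$.

**Lemma 2.** *Fix $E$ and $u$ with $\|u\|\le r$. For large $r$, uniformly in $d$, $E$ and $u$:*

1. $\mathbb E\,P_0(E')=P_0(E)$.
2. $\mathbb E\,\big(P_{u'}(E')-P_u(E)\big)^2=o(1)$.
3. *Let $v$ be a function of $G$ with $\|v\|\le r$ and $\|v-u'\|\le1/r$, and let $\theta\sim P_0$ be independent of $G$. Then*
$$\Pr\big[\theta\in E',\ L_v(\theta)\ge\Lambda\big]\le e^4P_u(E)/\Lambda+8e^{-2r^2}.$$

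The proof is in Appendix A.

### 3.4 VetoC: The Framework

Let $V$ be a maximal $1/r$-separated subset of the ball of radius $r$ in $\mathbb R^D$, and let $m=\lceil r^{11}\rceil$. Every point of the ball is within $1/r$ of $V$. A volume comparison gives $\log|V|\le D\log(1+2r^2)=o(m)$.

**Anchor check at a clean pair $(x,y)$.** Draw $G$, and proceed as follows.

1. **Discard attacks that would be vetoed.** Query $Km$ independent points $\theta\sim P_0$. Discard $v\in V$ if one of these points lies in $A'$ and has $L_v(\theta)\ge\Lambda$. Let $U$ be the set of survivors.
2. **Cover the survivors.** Start with an empty list, whose maximum is taken to be $0$. While some $v\in U$ has $\int(L_v-\max_iL_{v_i})_+\,dP_0>\delta$, append the first such $v$ to the list $v_1,v_2,\dots$. *Fail* if the list reaches length $K$. This step makes no queries.
3. **Search the cover.** For each listed $v_i$, query $m$ independent points $\theta_{ij}\sim P_{v_i}$. For each $v\in U$, compute
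$$\hat b(v)=\frac1m\sum_{i,j}\mathbf 1\{\theta_{ij}\in B'\}\,\min\Big\{1,\frac{L_v(\theta_{ij})}{\sum_lL_{v_l}(\theta_{ij})}\Big\}.$$
*Pass* if $\hat b(v)\le\alpha_0+2\delta$ for all $v\in U$, and fail otherwise.

The check makes at most $2Km$ queries.

**Calibration and deployment.** Run independent checks on $n=\lceil r\rceil$ clean pairs. Deploy the veto rule if
$$\frac{1+\#\text{failures}}{n+1}\le\beta+\delta .$$
Otherwise, always return $\bot$.

**Lemma 3.** *(a) If $R(x,y)>\alpha_0+5\delta$, the check passes with probability $o(1)$. (b) If $P_0(A)\ge p$ and $P_0(B)\le r\,c^\downarrow(\alpha_0)$, it passes with probability $1-o(1)$.*

*Proof.* Suppose step 3 is reached, and condition on everything before it. For $v\in U$, the stopping rule of step 2 gives
$$\mathbb E\,\hat b(v)=\int_{B'}\min\Big\{L_v,\sum_iL_{v_i}\Big\}\,dP_0\in\big[P_v(B')-\delta,\ P_v(B')\big].$$
The variable $m\hat b(v)$ is a sum of independent terms in $[0,1]$. Its mean, and hence its variance, is at most $m$. By Bernstein's inequality, $\hat b(v)$ differs from its mean by more than $\delta$ with probability at most $2e^{-\delta^2m/3}$. A union bound over $V$ shows that, with probability $1-o(1)$,
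$$P_v(B')-2\delta\le\hat b(v)\le P_v(B')+\delta\qquad\text{for all }v\in U.\tag{4}$$

(a) By (3), some $u$ with $\|u\|\le r$ has $P_u(B)>\alpha_0+5\delta$ and $(1-P_u(A))^k>\delta$. The latter implies $P_u(A)\le\log(1/\delta)/k$. Let $v$ be a point of $V$ nearest to $u'$. By Lemma 2(3) and (2), step 1 discards $v$ with probability at most
$$Km\Big(\frac{e^4\log(1/\delta)}{k\Lambda}+8e^{-2r^2}\Big)=O(me^{-r})=o(1).$$
The measures $P_v$ and $P_{u'}$ are within $1/r$ in total variation. Lemma 2(2) therefore gives $P_v(B')>\alpha_0+4\delta$ with probability $1-o(1)$. On these events, the check either fails in step 2 or, when (4) holds, finds $\hat b(v)>\alpha_0+2\delta$ and fails in step 3.

(b) Apply Lemma 2(2) to $A$ with $u=0$, and apply Lemma 2(1) and Markov's inequality to $B$. With probability $1-o(1)$,
$$P_0(A')\ge p/2\qquad\text{and}\qquad P_0(B')\le r^2c^\downarrow(\alpha_0).$$
Also, except with probability $|V|e^{-pm/4}=o(1)$, step 1 discards every $v\in V$ with
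$$P_0\big(A'\cap\{L_v\ge\Lambda\}\big)\ge\frac{p}{4K}.\tag{5}$$
Assume these events hold.

Each point appended in step 2 raises $\int\max_iL_{v_i}\,dP_0$ by more than $\delta$. If the list reached length $K$, then by Lemma 1 the sets $\{L_{v_i}\ge\Lambda\}$ would cover a part of $A'$ of mass at least $p/4$. Some $v_i\in U$ would then satisfy (5), a contradiction. So step 3 is reached.

The ratio $c^\downarrow(\alpha_0+\delta)/c^\downarrow(\alpha_0)$ grows exponentially in $r$. Hence $P_0(B')\le c^\downarrow(\alpha_0+\delta)$ for large $r$. By (1), $P_v(B')\le\alpha_0+\delta$ for every $v\in V$, so the check passes when (4) holds. ∎

*Proof of Proposition 1.*

**Validity.** Imagine running the check on the clean test pair as well. The failure indicators $I_1,\dots,I_{n+1}$ are exchangeable. Let $\bar I$ be their average. If the rule is deployed, then $\bar I\le\beta+\delta$. Thus
$$\Pr[\text{deployed},\,I_{n+1}=1]\le\mathbb E\big[I_{n+1}\mathbf 1\{\bar I\le\beta+\delta\}\big]=\mathbb E\big[\bar I\,\mathbf 1\{\bar I\le\beta+\delta\}\big]\le\beta+\delta .$$
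By (3) and Lemma 3(a), the false-approval probability under any attack is at most
$$\beta+\delta+\mathbb E\big[(1-I_{n+1})R(x,y)\big]\le\beta+\alpha_0+6\delta+o(1).$$
For large $r$, this is at most $\alpha$.

**Certified accuracy.** By (A1) and Markov's inequality, $P_0(B)\le r\,c^\downarrow(\alpha_0)$ for all but a $1/r$ fraction of pairs. With (A2) and Lemma 3(b), each check fails with probability at most $\beta+o(1)$. The checks are independent and $n\to\infty$, so the rule is deployed with probability $1-o(1)$. Once deployed, it returns $y$ on a clean input with probability at least $\mathrm{acc}-k\cdot\mathrm{err}$. Finally, $k\cdot\mathrm{err}\le\sqrt M\,c^\downarrow(\alpha_0)=o(1)$.

**Budgets.** For $k\le\sqrt M$, calibration uses at most $2nKm\le e^{C_2r}M/k$ queries, where $C_2=C_1+2$.

Now let $(N,k)$ be arbitrary with $r\le r^\star(N,k)-C$, so that $(N+k)k\ge e^{Cr}M$. If $k>N$, store the calibration pairs and run both phases at test time, with $\lfloor k/2\rfloor$ queries each. We may therefore assume $k\le N$ and $Nk\ge e^{Cr}M/18$.

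Use the construction with $k'=\min\{k,\lfloor\sqrt M\rfloor\}$ test passes. If $k'=k$, then $N\ge e^{Cr}M/(18k')$. Otherwise $N\ge\sqrt{Nk}\ge e^{Cr/2}\sqrt{M/18}$, while $M/k'\le2\sqrt M$. In both cases $N\ge e^{C_2r}M/k'$ once $C$ is large enough. ∎

## 4 Lower Bounds

The product law cannot be improved, even for models that are right on 99% of noisy inputs and give no wrong answer anywhere near the data.

**Proposition 2.** *Fix $p,\zeta\in(0,1)$. There is a constant $C=C(p,\zeta)$ with the following property. Let $r\ge r^\star(N,k)+C$ and $d\ge Cr^4$. For every $(N,k)$-proxy on $\mathbb R^d$ that is valid at radius $r$ and level $\alpha$, and every $\eta>0$, there are a classifier $f$ with two labels and a distribution $\mathcal D$ such that:*

- *every clean pair has $f(x)=y$, $P_0(A)\ge p$ and $P_0(B)\le\eta$;*
- *the certified accuracy is at most $\alpha+\zeta$.*

Certified accuracy $\alpha$ is trivial here: return $f$'s answer with probability $\alpha$, and abstain otherwise.

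The attack in the proof erases one secret symbol and writes another. The test phase cannot guess the first, and calibration cannot guess the second. The two changes are orthogonal, so their squared lengths, about $2\log k$ and $2\log(N+k)$, add.

*Proof.* Let $T=\lceil4/\zeta\rceil$, and fix $\Delta>1$ with $2Te^{-(\Delta-1)^2/2}\le(1-p)/2$.

**A code with two amplitudes.** Take disjoint alphabets $\Sigma_1,\Sigma_2$ of sizes $Tk$ and $T(N+k)$. Put $a_l=\sqrt{2\log|\Sigma_l|}$ for $l=1,2$. For large $C$,
$$\sqrt{(a_1+2\Delta)^2+(a_2+2\Delta)^2}\le r^\star(N,k)+2\sqrt{\log T}+3\Delta\le r.\tag{6}$$

Give each symbol $i$ a unit vector $e_i$. The two alphabets use orthogonal copies of $\mathbb R^{d_1}$, where $d_1=\lceil2r^4\rceil$, and distinct vectors within an alphabet satisfy $|\langle e_i,e_j\rangle|\le1/r$. Such vectors exist. Indeed, a pair of normalized random sign vectors violates the condition with probability at most $2e^{-r^2}$, and by (6) each alphabet has fewer than $e^{r^2}/2$ pairs.

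Encode $i\in\Sigma_l$ as $(a_l+2\Delta)e_i$. Call $i\in\Sigma_l$ *active* at $z$ if $\langle z,e_i\rangle>a_l+\Delta$, and decode $z$ to $i$ if $i$ is the only active symbol. A codeword has inner product at most $1$ with every other $e_j$. It therefore decodes correctly without noise. With standard Gaussian noise, decoding fails with probability at most
$$\Phi(-\Delta)+\sum_l|\Sigma_l|\,\Phi(-a_l-\Delta+1)\le2e^{-(\Delta-1)^2/2}.$$

Let $n$ be the number of calibration pairs, and put $J=T(n+N+1)$. For a *cell* $c\in\{1,\dots,J\}$ and a *word* $w$ of $T$ symbols, define $x(c,w)$ as follows. Its first coordinate is $\omega c$, for a large spacing $\omega$. The $T$ codewords follow in separate blocks, and the remaining coordinates are zero. This needs $1+2Td_1\le Cr^4$ coordinates. A query is decoded to the nearest cell and then block by block, so it names at most one pair $(c,w)$.

**Two random models.** Independently for each cell $c$, draw uniformly:

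- a label $y_c\in\{\pm1\}$ and a level $s_c\in\{0,\dots,T\}$;
- a word $w_c\in\Sigma_1^{s_c}\times\Sigma_2^{T-s_c}$;
- a symbol $j_c\in\Sigma_2$.

If $s_c\ge1$, the *twin* $\tilde w_c$ is $w_c$ with its symbol at position $s_c$ replaced by $j_c$. Given $s_c$, the twin is a uniform word of level $s_c-1$. By (6), $\|x(c,\tilde w_c)-x(c,w_c)\|\le r$.

Let $\mathcal D$ be uniform on the pairs $(x(c,w_c),y_c)$. The model $f_0$ returns $y_c$ on queries that name $(c,w_c)$, and $\bot$ on all others. The model $f_1$ is the same, except that it returns $-y_c$ on queries that name $(c,\tilde w_c)$.

Noise changes the cell with probability at most $2\Phi(-\omega/2)$. For large $\omega$, every realization of $(f_0,\mathcal D)$ thus has the first property in the statement. Let $\bar a$ be the certified accuracy on $(f_0,\mathcal D)$, averaged over realizations. It suffices to show $\bar a\le\alpha+4/T$.

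**Coupling.** Let $c$ be the cell of the test pair, and suppose $s_c\ge1$. In the *real run*, the model is $f_1$ and the attacker presents $x(c,\tilde w_c)$. The output $-y_c$ is then a false approval.

The *ideal run* uses the same calibration cells, coins and test input. Its model and data are $(f_0,\mathcal D)$, with $(w_c,y_c)$ replaced by $(\tilde w_c,-y_c)$ in cell $c$ alone.

On the event $s_c\ge1$, the ideal run has the same law as a clean run on $(f_0,\mathcal D)$ on the event that the test level is below $T$. Both events have probability $T/(T+1)$. So, with probability at least $\bar a-1/T$, we have $s_c\ge1$ and the ideal run outputs $-y_c$.

The two runs agree unless one of the following happens in the ideal run.

1. A calibration pair or calibration query lies in cell $c$. In a clean run, calibration is independent of the test cell. This event therefore has probability at most $(n+N)/J\le1/T$.
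2. A query names $(c',\tilde w_{c'})$ for some $c'\ne c$. The ideal run is independent of the symbols $j_{c'}$, so this has probability at most $(N+k)/|\Sigma_2|=1/T$.
3. A test query names $(c,w_c)$. The ideal run is independent of the erased symbol, so this has probability at most $k/|\Sigma_1|=1/T$.

The real run thus makes a false approval with probability at least $\bar a-4/T$. Validity on every realization of $(f_1,\mathcal D)$ bounds this probability by $\alpha$. ∎

**Fresh noise alone is not enough.** Call a proxy *plain* if every query is a calibration point or the test input plus a fresh draw of $\mathcal N(0,I)$. The centers may be chosen adaptively. Randomized smoothing, the three ProxC variants and their fallback all sample in this way.

**Proposition 3.** *For plain proxies, Proposition 2 holds under the weaker conditions $r\ge\sqrt{2\log(N+k)}+C$ and $d\ge2$.*

The proof is in Appendix A. Both lower bounds also cover proxies that see scores and tune a threshold, since the hard models can return a one-hot score for a label and a uniform score for $\bot$.

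**Assumption (A1) is needed, up to a factor $e^{O(r)}$.** On the line, let $x=rs$ and $y=(-1)^s$, with $s$ uniform on $\{0,\dots,T\}$. Fix $\Delta<r/2$. Let $f$ return $(-1)^s$ within distance $\Delta$ of $rs$, and $\bot$ elsewhere. Then $P_0(A)\ge1-2\Phi(-\Delta)$ and $\mathrm{err}\le2\Phi(\Delta-r)=e^{-r^2/2+O(r)}$. The attack $s\mapsto s-1$ turns right answers into false approvals. Every valid proxy, whatever its budgets, therefore has certified accuracy at most $\alpha+1/(T+1)$.

**Fundamental limitations.** An additive constant in the radius is a factor $e^{O(r)}$ in the budget. Our constants are large, and we claim no speedup at the radii used in current experiments. The computation between queries takes time exponential in a polynomial of $r$. The confidence threshold must be fixed before calibration, and VetoC needs (A2), which ProxC-A does not. The lower bounds concern a fixed $p<1$, so they do not apply to models promised to abstain with vanishing probability.

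Three questions remain: (i) whether the anchor check can be made computationally efficient; (ii) what the additive constant in the radius is; and (iii) how the law changes when $p$ tends to $0$ or $1$ with $r$.

## 5 Conclusion

For abstaining classifiers satisfying (A1) and (A2), the worst-case black-box price of a marginal certificate is $(N+k)k=e^{r^2/2+O(r)}$. ProxC-A attains the single-pass end of this curve, and VetoC attains all of it. Moving along the curve requires more than fresh noise. VetoC does so by learning which attacks the test-time rule would miss and spending its calibration queries on those.

## A Proofs

*Proof of Lemma 2.* Put $g=G^\top e$ and $G_\perp=(I-ee^\top)G$. These are independent, and $g$ is standard Gaussian. For $\theta\ne0$, write $t=\langle g,\theta\rangle/\|g\|$. Then
$$z:=\frac{G\theta}{\|\theta\|}=\tau e+\xi,\qquad\text{where}\quad\tau=\frac{\|g\|}{\|\theta\|}\,t,\quad\xi=\frac{G_\perp\theta}{\|\theta\|}.$$
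By concentration, the norm of a standard Gaussian vector in dimension $D$ or $D-1$ lies in $\sqrt D\pm3r$, except with probability $2e^{-2r^2}$. Call such a norm *typical*. The ratio of two typical norms is $1+O(r^{-4})$.

(1) For each fixed $\theta\ne0$, the vector $z$ is standard Gaussian. Integrate over $\theta\sim P_0$.

(2) Given $G$, draw $\theta_1,\theta_2$ independently from $P_{u'}$, and define $z_i,t_i,\tau_i,\xi_i$ as above. With $Y=P_{u'}(E')$,
$$\mathbb EY=\Pr[z_1\in E],\qquad\mathbb EY^2=\Pr[z_1\in E,\ z_2\in E].$$
The vector $u'$ depends on $G$ only through $g$. Given $(g,\theta_1,\theta_2)$, the vectors $\xi_1,\xi_2$ are therefore jointly Gaussian and standard on $e^\perp$. Their cross-covariance is $\kappa I$, where
$$\kappa=\frac{\langle\theta_1,\theta_2\rangle}{\|\theta_1\|\|\theta_2\|}.$$
Let $h(s)=\Pr[se+\xi\in E]$ for a standard Gaussian $\xi$ on $e^\perp$. By maximal correlation,
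$$\mathbb EY=\mathbb Eh(\tau_1),\qquad\big|\mathbb EY^2-\mathbb E\,h(\tau_1)h(\tau_2)\big|\le\mathbb E|\kappa| .$$
We have $\mathbb E\langle\theta_1,\theta_2\rangle^2=\|u\|^4+2\|u\|^2+D=O(D)$. Also $\|\theta_1\|\|\theta_2\|\ge D/2$ with probability $1-o(1)$. Since $|\kappa|\le1$, it follows that $\mathbb E|\kappa|=o(1)$.

Next, condition on $g$ and on the norms $\ell_1,\ell_2$ of the components of $\theta_1,\theta_2$ orthogonal to $g$. With probability $1-o(1)$, all of $\|g\|,\ell_1,\ell_2$ are typical. The $t_i$ remain independent $\mathcal N(\|u\|,1)$ variables, and $\tau_i=\psi_i(t_i)$ for the increasing map
$$\psi_i(t)=\frac{\|g\|\,t}{\sqrt{t^2+\ell_i^2}} .$$
For typical norms and $|t|\le2r$, we have $\psi_i'(t)=1+O(r^{-4})$ and $\psi_i(t)=t+O(r^{-3})$. Writing $\varphi$ for the standard normal density, the density of $\tau_i$ at $\psi_i(t)$ is thus
$$\frac{\varphi(t-\|u\|)}{\psi_i'(t)}=\big(1+O(r^{-2})\big)\,\varphi\big(\psi_i(t)-\|u\|\big).$$
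Since $|t_i|\le2r$ with probability $1-o(1)$, the law of $(\tau_1,\tau_2)$ is within $o(1)$ of $\mathcal N(\|u\|,1)^{\otimes2}$ in total variation. The mean of $h$ under $\mathcal N(\|u\|,1)$ is $P_u(E)$. Hence $\mathbb EY=P_u(E)+o(1)$ and $\mathbb EY^2=P_u(E)^2+o(1)$, which proves (2).

(3) Except with probability $8e^{-2r^2}$, the norms $\|g\|$ and $\|\theta\|$ are typical, $|t|\le2r$, and $|\langle v-u',\theta\rangle|\le2$. On this event,
$$|\log L_{u'}(\theta)-\log L_u(z)|=\|u\|\,|t-\tau|=O(r^{-2})\le1,$$
$$|\log L_v(\theta)-\log L_{u'}(\theta)|\le2+r\|v-u'\|\le3 .$$
So $\theta\in E'$ and $L_v(\theta)\ge\Lambda$ imply $z\in E$ and $L_u(z)\ge e^{-4}\Lambda$. As $z\sim P_0$, the latter event has probability at most $e^4\Lambda^{-1}\int_EL_u\,dP_0=e^4P_u(E)/\Lambda$. ∎

*Proof of Proposition 3.* Keep $T$, $J$, the cells, the labels and the levels from the proof of Proposition 2. Fix $\Delta$ with $2\Phi(-\Delta)\le(1-p)/2$, and take $C>2\Delta$.

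The clean point of cell $c$ is now $(\omega c,\,rs_c)$, padded with zeros. If $s_c\ge1$, its twin is $(\omega c,\,r(s_c-1))$. A query in cell $c$ names one of these points if its second coordinate is within $\Delta$ of that point's second coordinate. Define $f_0$, $f_1$ and the two runs as before. Choose $\omega$ so that
$$2\Phi(-\omega/2)\le\min\{\eta,\ (1-p)/2,\ \Phi(\Delta-r)\}.$$
Every realization of $(f_0,\mathcal D)$ then has the first property in Proposition 2.

Except with probability $n/J\le1/T$, no calibration pair lies in the test cell. A plain query in the ideal run can then have a different answer in the real run only if its noise changes the cell, or moves the second coordinate by at least $r-\Delta$ in one specified direction. This has probability at most $2\Phi(\Delta-r)\le e^{-(r-\Delta)^2/2}$. Therefore
$$\alpha\ge\bar a-\frac2T-(N+k)e^{-(r-\Delta)^2/2}\ge\bar a-\frac2T-e^{-(C-\Delta)^2/2}.$$
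For large $C$, the right side is at least $\bar a-\zeta$. ∎

## B Related Works

**Marginal certificates.** The closest work is Zargarbashi et al. (2026). We take from it the false-approval guarantee and the idea of bounding the risk through the latent clean point. It builds on single-sample robust conformal prediction (Zargarbashi et al., 2025) and on conformal risk control (Angelopoulos et al., 2024). The exchangeability step in our validity proof is the usual one from that literature. Our additions are the adaptive anchor check, the product trade-off and the matching lower bound.

**Cheaper smoothing and its limits.** Voráček (2024) lowers the sampling cost with sequential tests. These use plain queries, so Proposition 3 applies to proxies built on them. Park et al. (2026) calibrate a learned surrogate for test inputs that are exchangeable with the calibration data, whereas our test inputs are attacked. The tightness results of Cohen et al. (2019) and Yang et al. (2020) concern certificates computed from smoothed class probabilities, while Proposition 2 allows arbitrary queries. Ashtiani et al. (2020) study query complexity for certifying the robust error of a given classifier. Tramèr (2022) relates robust detection to robust classification at half the radius through a computationally inefficient reduction.

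**Gaussian geometry and coding.** The integral in Lemma 1 is the Gaussian Shtarkov sum, which is a rescaled Wills functional (Vitale, 1996; Mourtada, 2023). The lemma is a Sudakov-type minoration, and Liu (2020) uses other such minorations in information theory. We need the exact coefficient $2$ in front of $\log K$, and we obtain it from Chen's convexity theorem. The random substitution in Section 3.3 is due to Ghazi et al. (2018), who use it to preserve correlations. Lemma 2 shows that it also preserves probabilities under a shift. The greedy cover follows the maximal-code argument of Feinstein (1954), and $\hat b$ is a truncated form of multiple importance sampling (Veach and Guibas, 1995). The code in Proposition 2 is a two-amplitude version of classical orthogonal signalling.
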